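# Stochastic Radial Rules of High Degree: Unbiasedness and Exponential Growth of the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Genz and Monahan conjectured a density for the $n$ random radii of an unbiased integration rule of degree $2n+1$. We prove the conjecture under moment conditions and then determine what the higher degree costs. For the Normal weight in any dimension $m$, the worst-case variance, relative to the degree three rule, lies between $2^{n-1}$ and $2^{n-1}\sqrt{1+(n-1)/m}$. For the finite interval rules of Siegel and O'Brien it is asymptotic to $3\cdot4^n/\sqrt{\pi n^3}$, and it grows exponentially for every log-concave weight. The growth also occurs for fixed integrands. With the Normal weight, if the degree three variance is finite and the even part of the integrand is not almost everywhere equal to an entire function, then the $n$th root of the variance has upper limit 2.

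**Key Words:** Monte Carlo, stochastic integration rules, variance, biorthogonal ensembles, Runge phenomenon.

**AMS Subject Classifications:** 65C05, 65D30, 65D32, 60B20.

## 1 Introduction

After a standardizing transformation, many integrals in statistics take the form $I(f)=\int_{\mathbb R^m}w(\|\mathbf x\|)f(\mathbf x)\,d\mathbf x$. Genz and Monahan (1998) estimate $I(f)$ by combining a randomly rotated rule for the sphere with a random rule for the radial integral

$$T(h)=\int_{-\infty}^\infty |r|^{m-1}w(r)h(r)\,dr .$$

Their radial rule $R^{2n+1}(h)$ applies $T$ to the polynomial that interpolates $h$ at $0,\pm\rho_1,\dots,\pm\rho_n$, and it has degree $2n+1$. The radii are drawn with density proportional to

$$\prod_{i=1}^n\rho_i^{m+1}w(\rho_i)\prod_{i<j}(\rho_i-\rho_j)^2(\rho_i+\rho_j).\tag{1}$$

They proved unbiasedness for $n\le2$ and conjectured it for all $n$. Their model was Theorem 5.1 of Siegel and O'Brien (1985), which concerns $m=1$ and $w=1$ on $[-1,1]$. We call this case the constant weight. The low degree rules have since been used in filtering (Khalid, Rehman and Abrar, 2016) and kernel approximation (Munkhoeva et al., 2018).

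Genz and Monahan stopped at degree five because (1) was hard to sample. For the Normal weight that difficulty has disappeared. The numbers $\rho_i^2/2$ form an ensemble of Muttalib (1995) and Borodin (1999), and can be generated from a triangular random matrix (Cheliotis, 2018; Forrester and Wang, 2017).

We show that the real obstacle is the variance. Section 2 proves the conjecture by a short determinant argument and then finds the worst-case variance exactly. Section 3 shows that for the Normal weight this variance more than doubles with each added radius, in every dimension. For log-concave weights, Section 4 determines the variance of each square integrable integrand up to a subexponential factor. Sections 5 and 6 deduce a stochastic form of the Runge phenomenon, which affects even the first test integrand of Genz and Monahan.

The closest earlier variance result is that of Ermakov and Zolotukhin (1960), who introduced determinantal densities for unbiased rules (see also Gautier, Bardenet and Valko, 2019, and Belhadji, 2021). In our setting their density is (1) with $\rho_i+\rho_j$ replaced by $(\rho_i+\rho_j)^2$. Their variance formula depends on the density containing a squared determinant, so it does not apply to (1). We know of no earlier analysis of the variance under (1) as $n$ grows.

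## 2 Stochastic Radial Rules of Arbitrary Degree

Assume that $w$ is even, non-negative and positive near 0, and that $T_k=T(|r|^k)$ is finite for $0\le k\le3n-1$. The last moment is needed to normalize (1). For the Student-t weight it requires $\nu>3n-1$.

Let $\mu$ be the probability measure $2\rho^{m+1}w(\rho)d\rho/T_2$ on $(0,\infty)$, with moments $M_k=T_{k+2}/T_2$. Let $\mathcal P_n$ be the span of $1,\rho^2,\dots,\rho^{2n-2}$. Write $h_e$ for the even part of $h$, and set

$$g(\rho)=\frac{h_e(\rho)-h(0)}{\rho^2},\qquad a_i=\int\prod_{j\ne i}\frac{\rho^2-\rho_j^2}{\rho_i^2-\rho_j^2}\,d\mu(\rho),\qquad Y(g)=\sum_{i=1}^na_ig(\rho_i).$$

Then $T(h)=T_0h(0)+T_2\int g\,d\mu$ and $R^{2n+1}(h)=T_0h(0)+T_2Y(g)$. The rule $Y$ is exact on $\mathcal P_n$. With $V_n(g)=\operatorname{Var}Y(g)$, the variance of $R^{2n+1}(h)$ is $T_2^2V_n(g)$. In particular, the degree three rule has finite variance exactly when $g\in L^2(\mu)$, and we then call $h$ square integrable.

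The second product in (1) is $D_n=\det[\rho_i^j]\det[\rho_i^{2k}]$, with $0\le j,k<n$. Andréief's identity

$$\int\det[\phi_j(\rho_i)]\det[\psi_k(\rho_i)]\,d\mu^n=n!\det\Big[\int\phi_j\psi_k\,d\mu\Big]$$

gives

$$Z_n(\kappa)\equiv\int D_n\prod_i\rho_i^\kappa\,d\mu^n=n!\det[M_{\kappa+j+2k}].\tag{2}$$

We write $E_n$ for expectation under (1).

Let $Lg=\sum_kc_k\rho^{2k}\in\mathcal P_n$ interpolate $g$ at the radii, and suppose that $g(\rho)(1+\rho^{n-1})$ is $\mu$-integrable. Express $c_k$ by Cramer's rule. Its denominator cancels one factor of $D_n$. Andréief's identity then shows that $E_n\{c_k\}$ is given by Cramer's rule for the system with matrix $[M_{j+2k}]$ and right side $\int\rho^jg\,d\mu$. Therefore

$$\int\rho^j\,(g-E_n\{Lg\})\,d\mu=0,\qquad0\le j<n.\tag{3}$$

Since $Y(g)=\int Lg\,d\mu$, the case $j=0$ settles the conjecture.

**Theorem 1** *Under the assumptions on $w$ above, $E_n\{R^{2n+1}(h)\}=T(h)$ whenever $T(|h|(1+|r|^{n-1}))<\infty$.*

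The condition on $h$ holds for every square integrable $h$.

We turn to the variance. Throughout the paper $N=n-1$. Define

$$A=\int\prod_{j=1}^N(\rho^2-\rho_j^2)\,d\mu(\rho),\qquad B(\rho)=\prod_{j=1}^N\Big(1+\frac\rho{\rho_j}\Big).$$

We need two further laws for $\rho_1,\dots,\rho_N$. Let $E'$ and $\tilde E$ refer to densities with respect to $\mu^N$ proportional to $D_N\prod\rho_j^{-1}$ and $A^2D_N\prod\rho_j^{-1}$, respectively. Set

$$\Lambda_n=\frac{nZ_N(-1)}{Z_n(0)}\,E'\{A^2\}.\tag{4}$$

This involves only $M_{-1},\dots,M_{3n-3}$, so it is finite.

Because $a_n=A/\prod_{j<n}(\rho_n^2-\rho_j^2)$, we have

$$a_n^2D_n=\frac{A^2D_N}{B(\rho_n)\prod_{j<n}\rho_j}.\tag{5}$$

For $g\in L^2(\mu)$, the diagonal terms of $E_n\{Y(g)^2\}$ therefore sum to $\Lambda_n\int g^2\tilde E\{1/B\}\,d\mu$.

The cross terms are integrable by the Cauchy-Schwarz inequality. Fix $\rho_3,\dots,\rho_n$ and let $\phi(x)=A(x,\rho_3,\dots,\rho_n)\prod_{j\ge3}(x-\rho_j)$. The same cancellation gives

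$$a_1a_2D_n=-\frac{\phi(\rho_1)\phi(\rho_2)}{\rho_1+\rho_2}\,D_{n-2}(\rho_3,\dots,\rho_n).$$

The kernel $1/(x+y)=\int_0^\infty e^{-ux}e^{-uy}du$ is positive definite, so every cross term has non-positive expectation. Hence

$$E_n\{Y(g)^2\}\le\Lambda_n\int g^2\,\tilde E\{1/B\}\,d\mu.\tag{6}$$

Subtracting the mean from $g$ and using $B\ge1$, we obtain $V_n(g)\le\Lambda_nV_1(g)$.

This constant cannot be reduced. Take a smooth $g$ supported in $(0,\epsilon)$ with $\int g^2d\mu=1$, and let $\epsilon\to0$. Then $\int g\,d\mu\to0$, and the diagonal sum tends to $\Lambda_n$ because $B(0)=1$. Each cross term is at most $E_n\{a_1^2g(\rho_1)^21_{\rho_2<\epsilon}\}$ in absolute value. By (5) this is at most $\Lambda_n\tilde E\{1_{\min\rho_j<\epsilon}\}$, which tends to 0. We have proved the following theorem.

**Theorem 2** *Under the assumptions on $w$ above,*

$$\sup_h\frac{\operatorname{Var}R^{2n+1}(h)}{\operatorname{Var}R^3(h)}=\Lambda_n,$$

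*where $h$ ranges over the integrands with $0<\operatorname{Var}R^3(h)<\infty$. The supremum is the same over smooth compactly supported $h$.*

We will also need an identity. Almost surely $A\neq0$, so some $p\in\mathcal P_n$ interpolates $g$ at $\rho_1,\dots,\rho_N$ and has $\int p\,d\mu=\int g\,d\mu$. Then $Y(g)-\int g\,d\mu=a_n(g-p)(\rho_n)$. Since $p$ does not depend on $\rho_n$, (5) gives

$$V_n(g)=\frac{\Lambda_n}n\,\tilde E\Big\{\int\frac{(g-p)^2}B\,d\mu\Big\}.\tag{7}$$

## 3 Worst-Case Variance for the Normal and Constant Weights

For these two weights we can reduce $E'\{A^2\}$ to a single integral. Let $P_k$ be the monic polynomial of degree $k$ with $\int P_k(\rho^2)\rho^{j-1}d\mu=0$ for $0\le j<k$. It exists and is unique because $Z_k(-1)>0$. With $\omega(x)=\prod_{j\le N}(x-\rho_j^2)$, we have

$$(x-y)E'\{\omega(x)\omega(y)\}=P_{N+1}(x)P_N(y)-P_N(x)P_{N+1}(y).\tag{8}$$

Formulas of this kind are familiar in random matrix theory (Brézin and Hikami, 2000). To check (8), note that $(x-y)\omega(x)\omega(y)\det[\rho_i^{2k}]$ is the determinant of $P_0,\dots,P_{N+1}$ evaluated at $\rho_1^2,\dots,\rho_N^2,y,x$. Integration against $\det[\rho_i^{j-1}]$ makes this determinant block triangular. One block gives the normalizing constant and the other gives the right side of (8).

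Let $u$ be the density of $\rho^2$ under $\mu$, and let $f_k(v)=e^{v/2}P_k(e^v)u(e^v)$. Its Fourier transform is

$$\hat f_k(\tau)=\int f_k(v)e^{i\tau v}dv=\int P_k(\rho^2)\rho^{2i\tau-1}d\mu .$$

Divide (8) by $x-y$, integrate against $u(x)u(y)$, and substitute $x=e^{v+r}$, $y=e^v$. This gives

$$E'\{A^2\}=\int_{-\infty}^\infty\frac{\gamma(r)-\gamma(-r)}{2\sinh(r/2)}\,dr,\qquad\gamma(r)=\int f_{N+1}(v+r)f_N(v)\,dv .$$

Parseval's formula and $\int_{-\infty}^\infty\sin(\tau r)/\sinh(r/2)\,dr=2\pi\tanh\pi\tau$ now give

$$E'\{A^2\}=\int_{-\infty}^\infty\operatorname{Im}\big(\hat f_{N+1}\overline{\hat f_N}\big)\tanh(\pi\tau)\,d\tau.\tag{9}$$

The interchange of integrals is valid because $\hat f_k=O(1/|\tau|)$ for both weights, while $\int|\sin(\tau r)/\sinh(r/2)|\,dr=O(\log(2+|\tau|))$.

**The Normal weight.** Rescaling $r$ does not change $\Lambda_n$, so we take $w=e^{-r^2}$. Set $c=m+1$ and $\beta=(c+1)/2$, and let $(x)_k$ denote the rising factorial. Then $M_k=\Gamma(\beta+k/2)/\Gamma(\beta)$ and $M_{j+2k}=M_j(\beta+j/2)_k$. Thus (2) reduces to a Vandermonde determinant, and

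$$Z_n(\kappa)=n!\prod_{j<n}\frac{j!\,M_{\kappa+j}}{2^j},\qquad M_{N-1}M_N=\frac{M_{-1}(c)_N}{2^N}.\tag{10}$$

It follows that $nZ_N(-1)/Z_n(0)=4^N/(N!\,(c)_N)$.

The transform $\hat f_k$ is $\Gamma(c/2+i\tau)/\Gamma(\beta)$ times a monic polynomial of degree $k$ in $i\tau$. The orthogonality conditions identify that polynomial as $\prod_{j<k}(i\tau-j/2)$. Define

$$\langle\phi\rangle=\frac1{\Gamma(\beta)^2}\int_{-\infty}^\infty\phi\;|\Gamma(c/2+i\tau)|^2\,\tau\tanh(\pi\tau)\,d\tau,\qquad J_k=\Big\langle\prod_{j=0}^{k-1}(4\tau^2+j^2)\Big\rangle .$$

Equations (4) and (9) become

$$\Lambda_{N+1}=\frac{J_N}{N!\,(c)_N}.$$

The case $N=0$ says that $\langle1\rangle=1$. The same identity in dimension $m+2$ says that $\langle\tau^2+c^2/4\rangle=\beta^2$, so $J_1=2c+1$.

To find a recurrence, let $k\ge1$ and consider

$$\Psi(z)=\Gamma\Big(\frac{c+z}2+1\Big)\Gamma\Big(\frac{c-z}2\Big)\tan\Big(\frac{\pi z}2\Big)(z+1)^2(z+2)_k(-z)_k .$$

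This function is analytic and exponentially decaying in the strip $-1\le\operatorname{Re}z\le0$, and $\Psi(-2-z)=-\Psi(z)$. Its integral over $\operatorname{Re}z=-1$ vanishes, and so therefore does its integral over $\operatorname{Re}z=0$. With $z=2i\tau$ and $\chi_k=\prod_{j=1}^{k-1}(j^2-z^2)$, this reads

$$\langle\chi_k\,(z+c)(z+1)(z+k)(z+k+1)\rangle=0 .$$

Odd powers of $z$ contribute nothing. Put $K_k=\langle\chi_k\rangle$, and note that $\langle z^2\chi_k\rangle=-J_k$ and $\langle z^4\chi_k\rangle=J_{k+1}-k^2J_k$. We obtain

$$J_{k+1}=(k+1)\big((2k+2c+1)J_k-ckK_k\big),\qquad K_{k+1}=J_k+k^2K_k ,$$

where the second relation comes from $\chi_{k+1}=(k^2-z^2)\chi_k$. With $e_{k+1}=(J_k-ckK_k)/(k!\,(c)_k)$, these relations become

$$\Lambda_{n+1}=2\Lambda_n+\frac{e_n}{m+n},\qquad e_{n+1}=\Lambda_n+\frac{n\,e_n}{m+n}.\tag{11}$$

The values $J_1=2c+1$ and $K_1=1$ show that (11) also holds for $n=1$, with $\Lambda_1=e_1=1$. Induction gives $0<e_n\le\Lambda_n$, so $2<\Lambda_{n+1}/\Lambda_n\le2+1/(m+n)$. The product of these upper bounds is estimated using $(1+\frac1{2x})^2\le\frac x{x-1}$.

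**The constant weight.** Now $M_k=3/(3+k)$, so (2) is a Cauchy determinant. Its evaluation gives

$$\frac{nZ_N(-1)}{Z_n(0)}=\frac{(3N+1)!\,(3N+3)!}{3\cdot4^N\,N!^3\,(N+1)!\,(2N+2)!}.$$

Here $\hat f_k$ is rational. Its zeros come from orthogonality, and its residue at $i\tau=-k-1$ is fixed because $P_k$ is monic. Thus

$$\hat f_k=\frac32\cdot\frac{2^kk!\,(2k+1)!}{(3k+1)!}\cdot\frac{\prod_{j=0}^{k-1}(i\tau-j/2)}{\prod_{l=1}^{k+1}(i\tau+l)} .$$

Substitution in (4) and (9) gives

$$\Lambda_{N+1}=\frac34(2N+1)(2N+3)\binom{2N}N\int_{-\infty}^\infty\frac{\prod_{j=0}^{N-1}(\tau^2+j^2/4)}{\prod_{l=1}^{N+2}(\tau^2+l^2)}\,\tau\tanh(\pi\tau)\,d\tau .$$

Put $\tau=N^{3/2}y$. The integrand, multiplied by $N^{9/2}$, tends to $|y|^{-3}e^{-1/(4y^2)}$, whose integral is 4. The convergence is dominated by a multiple of $\min(1,|y|^{-3})$, because

$$\frac{\tau^2+j^2/4}{\tau^2+(j+1)^2}\le\exp\Big(-\frac{3j^2}{4(\tau^2+N^2)}\Big),\qquad j<N,$$

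and the remaining factors are at most $(\tau^2+N^2)^{-3/2}$. So the integral is asymptotic to $4/N^3$. Stirling's formula completes the proof of the next theorem.

**Theorem 3** *For the Normal weight and all $m,n\ge1$, $\Lambda_n$ is given by (11). It satisfies $\Lambda_{n+1}>2\Lambda_n$ and*

$$2^{n-1}\le\Lambda_n\le2^{n-1}\sqrt{1+(n-1)/m}.$$

*For the constant weight, $\Lambda_n\sim3\cdot4^n/\sqrt{\pi n^3}$.*

## 4 Log-Concave Weights

In this section $w=w(0)e^{-U}$ is a fixed integrable even weight with $U$ convex, and $U=\infty$ is allowed outside an interval. All moments are then finite. Constants may depend on $w$ and $m$, and $n$ is large. We will show that the random polynomial $B$ in (6) and (7) can be replaced by

$$b_n(\rho)=E_N\{B(\rho)\}.$$

We use three known inequalities.

* Suppose a probability density on a convex set is $e^{-H}$ times a log-concave function, where $H$ has positive definite Hessian $H''$. Then $\operatorname{Var}G\le E\{\nabla G^t(H'')^{-1}\nabla G\}$ (Brascamp and Lieb, 1976; the set and the extra factor are included by smooth approximation).
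* There is an absolute constant $C$ such that $E\{P^2\}\le C^d(E|P|)^2$ for every polynomial $P$ of degree $d$ and every log-concave density, in any dimension (Carbery and Wright, 2001).
* For a polynomial $P$ of degree $d\ge1$ in one variable, Markov's bound on $P'$ implies

$$\max_{[0,1]}|P|\le C_kd^{2k+2}\int_0^1|P(x)|x^kdx.\tag{12}$$

**The extreme radii.** Under either $E'$ or $\tilde E$, the conditional density of one radius given the others is $w$ times a polynomial of degree $O(n)$. By (12) with $k=0$, applied on an interval near 0, this density is $O(n^2)$ there. So under both laws the event

$$\Omega=\{\min_j\rho_j\ge n^{-4}\}$$

has probability $1-O(1/n)$.

Next let $\phi\ge0$ be smooth, with $\phi(0)=0$ and bounded derivative, and write $\phi_j=\phi(\rho_j)$. Integration by parts in each variable gives

$$E'\Big\{\sum_j\phi_jU'(\rho_j)\Big\}\le E'\Big\{\sum_j\Big(\phi'(\rho_j)+\frac{m\phi_j}{\rho_j}\Big)+\sum_{i<j}\Big(2\frac{\phi_i-\phi_j}{\rho_i-\rho_j}+\frac{\phi_i+\phi_j}{\rho_i+\rho_j}\Big)\Big\}.\tag{13}$$

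The difference between the two sides is a non-negative boundary term. On the support of $\mu$ we have $\rho\le C(1+\rho U'(\rho))$. The choice $\phi(\rho)=\rho$ therefore shows that $E'\{\sum_j\rho_j\}=O(n^2)$.

**Concentration.** Order the radii so that $\rho_1<\dots<\rho_N$. Their density under $E'$ is proportional to $e^{-H}\prod w(\rho_j)$, where $e^{-H}=D_N\prod\rho_j^m$. A pair $i<j$ contributes

$$\frac{2(x_i-x_j)^2}{(\rho_i-\rho_j)^2}+\frac{(x_i+x_j)^2}{(\rho_i+\rho_j)^2}\ge\frac{2(x_i^2+x_j^2)}{(\rho_i+\rho_j)^2}\ge\frac{x_j^2}{2\rho_j^2}$$

to $\mathbf x^tH''\mathbf x$, and the factor $\rho_j^m$ contributes $mx_j^2/\rho_j^2$. Hence $H''\ge\operatorname{diag}(j/(2\rho_j^2))$.

Let $G=\sum_jG_j(\rho_j)$ with $|G_j'|\le1/\rho_j$. Suppose that $\lambda\ge0$ satisfies $\lambda G_j''\le j/(4\rho_j^2)$ for all $j$, and that $E'\{e^{\lambda G}\}$ is finite. For $0\le\lambda'\le\lambda$, multiply the density by $e^{\lambda'G}$ and normalize. At least half of the Hessian bound survives, so the Brascamp-Lieb inequality gives

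$$\operatorname{Var}G\le4\sum_{j\le N}\frac1j\le8\log n .$$

This variance is the second derivative of $\log E'\{e^{\lambda'G}\}$ in $\lambda'$. Therefore

$$\log E'\{e^{\lambda(G-E'G)}\}\le4\lambda^2\log n.\tag{14}$$

Let $\ell=\lceil\sqrt n\,\rceil$ and $F(\rho)=\sum_j\log(\rho+\rho_j)$. For every $\rho\ge0$ and $0\le\lambda\le\ell/4$, (14) applies to each of

$$F(\rho),\qquad-\log B(\rho),\qquad G_*(\rho)=F(\rho)-\sum_{j>\ell}\log\rho_j .$$

The first two are concave in the radii. For the third, $G_j''\le0$ when $j\le\ell$ and $G_j''\le1/\rho_j^2$ otherwise. Integrability holds because $D_N$ is at most a multiple of $\prod\rho_j^{3(j-1)}$.

Since $b_n(\rho)=E'\{e^{F(\rho)}\}/E'\{e^{F(0)}\}$, Jensen's inequality and (14) with $\lambda=1$ give

$$|\log b_n-E'\{\log B\}|\le4\log n,\qquad E'\{1/B\}\le n^8/b_n.\tag{15}$$

We now pass from $E'$ to $\tilde E$. The density ratio $W=A^2/E'\{A^2\}$ is a polynomial of degree $4N$ with mean 1. The Carbery-Wright inequality gives $\|W\|_2\le e^{Cn}$, with norms taken under $E'$. For $\lambda=\ell/4$, Hölder's inequality gives $\|W\|_{\lambda/(\lambda-1)}\le\|W\|_2^{2/\lambda}$. So each of our three functions satisfies

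$$\tilde E\{e^{G-E'G}\}\le\|W\|_2^{2/\lambda}e^{4\lambda\log n}=e^{O(\sqrt n\log n)}.$$

On $\Omega$ we have $B\le n^{4\ell}e^{G_*}$. Also $E'G_*\le E'\{\log B\}+O(\ell\log n)$, by the bound on $E'\{\sum\rho_j\}$. Consequently, uniformly in $\rho$,

$$\tilde E\{1/B\}\le e^{O(\sqrt n\log n)}/b_n,\qquad\tilde E\{B1_\Omega\}\le e^{O(\sqrt n\log n)}b_n.\tag{16}$$

**The variance.** For $g\in L^2(\mu)$ define

$$\delta_n(g)^2=\min_{p\in\mathcal P_n}\int\frac{(g-p)^2}{b_n}\,d\mu ,$$

and let $p_n$ be the minimizer. Applying (6) and (16) to $g-p_n$ gives $V_n(g)\le e^{O(\sqrt n\log n)}\Lambda_n\delta_n^2$.

For the reverse inequality suppose that $\delta_n>0$. Every $p\in\mathcal P_n$ satisfies $\int(g-p)(g-p_n)b_n^{-1}d\mu=\delta_n^2$. By the Cauchy-Schwarz inequality,

$$\int\frac{(g-p)^2}B\,d\mu\ge\frac{\delta_n^4}X,\qquad X=\int(g-p_n)^2\frac B{b_n^2}\,d\mu .$$

Moreover, by (16),

$$\tilde E\{1/X\}\ge\frac{(\tilde E\{1_\Omega\})^2}{\tilde E\{X1_\Omega\}}\ge\frac{e^{-O(\sqrt n\log n)}}{\delta_n^2}.$$

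Substitution in (7) gives the matching lower bound.

**Theorem 4** *For a fixed log-concave weight and dimension, as $n\to\infty$,*

$$V_n(g)=e^{O(\sqrt n\log n)}\,\Lambda_n\,\delta_n(g)^2$$

*uniformly in $g\in L^2(\mu)$.*

**Growth of $\Lambda_n$.** Apply (6) and (16) to the indicator of $[y,\infty)$. By unbiasedness the left side of (6) is at least $\mu([y,\infty))^2$, so

$$\Lambda_n\ge e^{-O(\sqrt n\log n)}\,b_n(y)\,\mu([y,\infty)).\tag{17}$$

To choose $y$, let $\Theta=\sum_jx/(x+\rho_j)$, where $x$ is determined by $E'\Theta=N/20$. The estimate for $\Omega$ shows that $x\ge n^{-5}$. The variance bound above shows that $E'\{\Theta^2\}=N^2/400+O(\log n)$.

Use (13) with $\phi(\rho)=\rho/(\rho+x)$, and multiply by $x$. The single sum on the right is $O(N)$. The term for a pair is at most

$$2(1-\phi_i)(1-\phi_j)+\tfrac12\big((1-\phi_i)+(1-\phi_j)\big),$$

so the pairs contribute at most $\Theta^2+N\Theta/2$.

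On the left, $xU'(\rho_j)\ge U(x)$ when $\rho_j\ge x$, and $\sum_{\rho_j\ge x}\phi_j\ge\sum_j(2\phi_j-1)=N-2\Theta$. The last quantity has positive mean, so $x$ is interior to the support of $\mu$. We conclude that

$$0.9\,N\,U(x)\le\Big(\frac1{400}+\frac1{40}\Big)N^2+O(N),$$

so $U(x)\le0.031N$ for large $n$.

Take $y=0.9x$. Then $\log B(y)\ge\sum_jy/(y+\rho_j)\ge0.9\,\Theta$, so $\log b_n(y)\ge0.045N-4\log n$ by (15). Also $\mu([y,x])\ge n^{-C}e^{-U(x)}$. Now (17) gives the following result.

**Theorem 5** *For every fixed log-concave weight and dimension, $\Lambda_n\ge e^{n/100}$ for all sufficiently large $n$.*

## 5 Fixed Integrands and Spherical-Radial Rules

We first find $b_n$ for the two weights of Section 3. We have $b_n(\rho)=q_N(-\rho)$, where

$$q_N(\rho)=E'\Big\{\prod_j(\rho_j-\rho)\Big\}\Big/E'\Big\{\prod_j\rho_j\Big\}.$$

For $0\le k<N$ we have $\int q_N\rho^{2k-1}d\mu=0$. Indeed, antisymmetrization in $\rho_1,\dots,\rho_N,\rho$ produces a determinant with two equal columns. These conditions and $q_N(0)=1$ determine $q_N$.

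Since an $N$th difference annihilates polynomials of degree below $N$, the solutions for $w=e^{-r^2}$ and for the constant weight are, respectively,

$$q_N(\rho)=\sum_j\binom Nj\frac{M_{-1}}{M_{j-1}}(-\rho)^j,\qquad q_N(\rho)=\sum_j\binom Nj\frac{(1+j/2)_N}{N!}(-\rho)^j.\tag{18}$$

These are biorthogonal polynomials of the type studied by Konhauser (1967). In the first case $M_{-1}/M_{j-1}\le1/\Gamma(1+j/2)\le\sqrt{2^j/j!}$. In the second, $(1+j/2)_N/N!\le\binom{N+j}j$. Summation gives, respectively,

$$b_n(\rho)\le\exp\big(2(n\rho)^{2/3}\big),\qquad b_n(\rho)\le\Big(\frac{1+\sqrt\rho}{1-\sqrt\rho}\Big)^n.\tag{19}$$

We now follow Bernstein's classical argument that geometric approximation forces analyticity. Let $P$ be even of degree at most $2n$, with $\int_0^yP^2\rho^{m+1}d\rho\le\eta^2$, where $y$ is bounded away from 0. By (12) and Bernstein's growth inequality, for any $\sigma>1$,

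$$|P(z)|\le Cn^{m+2}\sigma^{2n}\eta\tag{20}$$

inside the ellipse with foci $\pm y$ whose semi-axes sum to $\sigma y$.

Consider the Normal weight, and suppose that $\limsup V_n(g)^{1/n}<2$. By Theorems 3 and 4, $\delta_n(g)$ decays geometrically. On $[0,\epsilon\sqrt n]$, (19) gives $e^{\rho^2}b_n\le\exp((\epsilon^2+2\epsilon^{2/3})n)$. So for small $\epsilon$ there is $\theta<1$ with

$$\int_0^{\epsilon\sqrt n}(g-p_n)^2\rho^{m+1}d\rho\le C\theta^{2n}.$$

Apply (20) to $p_{n+1}-p_n$, with $y=\epsilon\sqrt n$ and $\theta\sigma^2<1$. These differences are geometrically small on discs $|z|\le\epsilon'\sqrt n$, for a fixed $\epsilon'>0$. Hence $p_n$ converges to an entire function, which equals $g$ almost everywhere. Applying (20) to $p_n$ itself bounds the limit by $C^n$ on the $n$th disc, so the limit is $O(e^{C|z|^2})$.

For the constant weight, suppose that $\limsup V_n(g)^{1/n}<4$. The same argument on a small fixed interval shows that $g$ agrees almost everywhere near 0 with an even analytic function.

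Finally, for this weight and $0<y<x<1$, we have $b_n(x)\ge(\frac{1+x}{1+y})^Nb_n(y)$, because all $\rho_j\le1$. Theorem 4 and (17) then give

$$V_n(g)\ge e^{-o(n)}\Big(\frac{1+x}{1+y}\Big)^N\int_0^y(g-p_n)^2d\mu .$$

If $\limsup V_n(g)^{1/n}\le1$, the last integral decays geometrically for every $y<1$, and (20) applies once more. We collect these conclusions.

**Theorem 6** *Fix $h$ with $\operatorname{Var}R^3(h)<\infty$, and let $v=\limsup_n(\operatorname{Var}R^{2n+1}(h))^{1/n}$.*

*(a) For the Normal weight in any fixed dimension, $v=2$ unless $h_e$ agrees almost everywhere with an entire function that is $O(e^{C|z|^2})$ for some $C$.*

*(b) For the constant weight, $v=4$ unless $h_e$ agrees almost everywhere near 0 with an analytic function. Also $v>1$ unless it agrees almost everywhere on $(-1,1)$ with an analytic function.*

No choice of spherical rule removes this growth. Let $SR(f)$ be the product of $R^{2n+1}$ with any unbiased spherical rule that is independent of the radii. Its conditional expectation given the radii is $R^{2n+1}(\bar f)$, where $\bar f(r)=\frac12\int_{\|\mathbf z\|=1}f(r\mathbf z)\,d\mathbf z$. Therefore

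$$\operatorname{Var}SR(f)\ge\operatorname{Var}R^{2n+1}(\bar f).\tag{21}$$

## 6 Examples

All examples use the Normal weight. Table 1 lists values obtained from (11).

Table 1: Worst-Case Variance Ratio $\Lambda_n$

| Degree $2n+1$ | 3 | 5 | 7 | 9 | 11 | 13 |
|---|---|---|---|---|---|---|
| $m=1$ | 1 | 2.50 | 5.50 | 11.88 | 25.38 | 53.81 |
| $m=8$ | 1 | 2.11 | 4.33 | 8.88 | 18.17 | 37.15 |

The first test integrand of Genz and Monahan has $m=8$ and $f_1(\mathbf x)=\sqrt{1+e^{\mathbf a^t\mathbf x}}$, with $\mathbf a=(1,\frac12,\dots,\frac18)^t$. The even part of $\sqrt{1+e^u}$ is $\frac12(1+e^{-u/2})\sqrt{1+e^u}$, which has a branch point at $i\pi$. Averaging over the sphere multiplies its Taylor coefficient of order $2k$ by $\|\mathbf a\|^{2k}(\frac12)_k/(4)_k$, so the radius of convergence stays finite. Thus $\bar f_1$ is not entire.

By Theorem 6 and (21), $\limsup(\operatorname{Var}SR(f_1))^{1/n}\ge2$, whichever spherical rules are used. The improvement that Genz and Monahan observed up to degree five is therefore reversed along a sequence of high degrees.

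Our second example shows that divergence can occur for entire integrands. Let $0<s<1$ and $h_s(r)=w(r/s)/w(r)$. This is the importance ratio for a Normal posterior whose standard deviation is $s$ times that of the weight. With $w=e^{-r^2}$, the corresponding $g$ is, up to sign,

$$g(\rho)=\int_0^{s^{-2}-1}e^{-\alpha\rho^2}d\alpha .$$

We write $s_\alpha=(1+\alpha)^{-1/2}\in[s,1]$, so that $\int e^{-\alpha\rho^2}\rho^jd\mu=M_js_\alpha^{m+2+j}$. We also use $M_n^2=n^{O(1)}n!/2^n$.

For a lower bound on $\delta_n$, note that $q_n(\rho)/\rho$ is orthogonal to $\mathcal P_n$. By (18) and the Cauchy-Schwarz inequality,

$$\Big(M_{-1}\int_0^{s^{-2}-1}s_\alpha^{m+1}(1-s_\alpha)^nd\alpha\Big)^2=\Big(\int\frac{gq_n}\rho\,d\mu\Big)^2\le\delta_n^2\int\frac{q_n^2b_n}{\rho^2}\,d\mu .$$

To bound the last integral, take $E'$ and $B$ with $n$ radii and use

$$\Big(E'\Big\{\prod_j(\rho_j-\rho)\Big\}\Big)^2\le E'\Big\{B\prod_j(\rho_j-\rho)^2\Big\}\,E'\{1/B\}.$$

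Since $b_n\le b_{n+1}$ by (18), it follows from (15) and (10) that the integral is at most

$$(n+1)^8\,\frac{Z_{n+1}(-2)Z_n(-1)}{Z_n(0)^2}=n^{O(1)}.$$

Hence $\liminf\delta_n^{1/n}\ge1-s$.

For an upper bound, let $p\in\mathcal P_N$ interpolate $g$ at $N$ radii drawn under $E_N$, and let $\Delta=g(0)-p(0)$. As a function of $\rho^2$, $g$ is completely monotone. The divided difference formula for the error then gives $\Delta>0$ and

$$|g-p|\le\Delta\prod_j|1-\rho^2/\rho_j^2|.$$

We compute $E_N\{\Delta\}$ first for $e^{-\alpha\rho^2}$. For $P\in\mathcal P_N$, the quantity $M_j^{-1}\int P\rho^jd\mu$ is a polynomial in $j$ of degree below $N$, whose value at $j=-(m+2)$ is $P(0)$. When $P=E_N\{p\}$, (3) says that this polynomial interpolates $s_\alpha^{m+2+j}$ at $j=0,\dots,N-1$. Newton's interpolation formula and integration over $\alpha$ give

$$E_N\{\Delta\}=\int_0^{s^{-2}-1}s_\alpha^{m+2}\sum_{k\ge N}\frac{(m+2)_k}{k!}(1-s_\alpha)^k\,d\alpha\le n^{O(1)}(1-s)^n .$$

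By Markov's inequality we can fix radii for which each coefficient of $B$ is at most $5n$ times its mean, and each of

$$\Delta,\qquad\prod_j\rho_j^{-1},\qquad\int\prod_j(\rho-\rho_j)^2(\rho+\rho_j)\,d\mu$$

is at most 5 times its mean. For these radii $B\le5nb_n$, so

$$\delta_n^2\le5n\Delta^2\prod_j\rho_j^{-3}\int\prod_j(\rho-\rho_j)^2(\rho+\rho_j)\,d\mu\le Cn\,(E_N\{\Delta\})^2\,\frac{Z_N(-1)^3Z_n(0)}{Z_N(0)^4}.$$

The last ratio is $n^{O(1)}$ by (10). Thus $\delta_n^{1/n}\to1-s$, and Theorems 3 and 4 give the exact rate.

**Proposition 1** *For the Normal weight in any fixed dimension and $0<s<1$,*

$$\lim_{n\to\infty}\big(\operatorname{Var}R^{2n+1}(h_s)\big)^{1/n}=2(1-s)^2 .$$

*The variance tends to zero if $s>1-1/\sqrt2$ and to infinity if $s<1-1/\sqrt2$.*

## 7 Concluding Remarks

Under the moment conditions of Theorem 1, the conjectured rules are unbiased in every degree. For the Normal weight, however, each extra radius more than doubles the worst-case variance. Among square integrable integrands, bounded variance as the degree grows is possible only if the even part agrees almost everywhere with an entire function. The statements about fixed integrands are asymptotic and do not count against the degree three and five rules. For Student-t weights only Theorems 1 and 2 apply.

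The growth is caused by the density (1), and not by unbiasedness or by the degree. If $\rho_i+\rho_j$ is squared in (1), the theorem of Ermakov and Zolotukhin gives $V_n(g)=\min_{p\in\mathcal P_n}\int(g-p)^2d\mu$, which never exceeds $V_1(g)$. Neither density is uniformly better. For $h_s$, a Laguerre expansion shows that the squared density has rate $(1-s^2)^2$, so (1) is exponentially more accurate when $\sqrt2-1<s<1$. The density (1) therefore suits integrands that are very close to polynomials, and the squared density is the safer choice otherwise.
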